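\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prune}{\text{\tt Prune}}

\begin{document}

\title{Tight Bounds on Varying the Power Weighting in Shortest Path Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power weighted shortest path metrics lead from the Euclidean metric, at $p=1$, to the longest-leg path distance, at $p=\infty$. We show that the maximum number of different $k$ nearest neighbors graphs that $n$ points can have along the way is $2^{\Theta(\log n+\log^2k)}$. The upper bound holds in every dimension and the lower bound is attained in the plane. In our examples the accuracy of spectral clustering alternates $k^{\Omega(\log k)}$ times between $99\%$ and $51\%$. We deduce lower bounds on the time and on the amount of training data needed to tune $p$.
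\end{abstract}

\section{Introduction}
Many clustering algorithms see a data set $\X\subset\R^D$ only through its $k$ nearest neighbors ($k$-NN) graph, so that the metric used to build this graph decides what they can find. McKenzie and Damelin \cite{MD} advocate the \emph{power weighted shortest path metrics} ($p$-wspm's), in which a path through the data pays the $p$-th power of the length of each leg. They prove that these metrics interpolate between the Euclidean metric and the longest-leg path distance, and that for $n=|\X|$,
\begin{equation}\label{eq:interp}
d^{(q)}_{\X}\le d^{(p)}_{\X}\le n^{1/p-1/q}\,d^{(q)}_{\X}\qquad(1\le p<q).
\end{equation}
For any given $p$ they construct the $k$-NN graph with $O(nk^2)$ Euclidean nearest neighbor queries. Their experiments indicate that the best $p$ depends on the data, and they propose this dependence for further study.

By \eqref{eq:interp}, every distance is a decreasing and slowly varying function of $p$. One might therefore hope to strengthen the results of \cite{MD}, by showing that the $k$-NN graph changes only a few times and extending their algorithm to sweep through all $p$ in polynomial time. In this article we determine how far this can be done. Let $g(n,k)$ be the largest number of different $k$-NN graphs that one set of $n$ points can have as $p$ varies. Our contributions are as follows.

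\begin{enumerate}
\item We prove that $g(n,k)\le n^{O(1)}k^{O(\log k)}$ in every dimension (Theorem \ref{thm:upper}). The classical argument for parametric shortest paths gives only $n^{O(\log k)}$.

\item We construct planar data sets that match this bound (Theorem \ref{thm:main}). For $k\ge3$ and $n\ge k\log_2^2k$,
\[
\log g(n,k)=\Theta(\log n+\log^2k).
\]
Thus the number of graphs is polynomial in $n$ precisely when $k\le 2^{O(\sqrt{\log n})}$.

\item We show that these changes affect the clustering. Within any prescribed interval of powers, the accuracy of spectral clustering on a single data set with two clusters can alternate $k^{\Omega(\log k)}$ times between at least $99\%$ and at most $51\%$ (Theorem \ref{thm:oscillate}).

\item We show that, under the Exponential Time Hypothesis, the best accuracy over such an interval cannot be estimated in time $n^{O(1)}k^{o(\log k)}$. We also show that learning $p$ from labeled data sets has pseudo-dimension $O(\log n+\log^2k)$ and can require $\Omega(\log^2k)$ of them (Corollaries \ref{cor:eth} and \ref{cor:learn}).
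\end{enumerate}

Notation and earlier work are covered in \S\ref{sec:def}. The upper bound is proved in \S\ref{sec:upper} and the examples are built in \S\ref{sec:lower}. In \S\ref{sec:choose} we apply both to the problem of choosing $p$.

\section{Definitions and Notation}\label{sec:def}
Throughout, $\X\subset\R^D$ is a set of $n$ distinct points, indexed in some fixed order. The Euclidean norm is $\|\cdot\|$ and logarithms are to base $2$.

\subsection{Power Weighted Nearest Neighbors}
A \emph{path} is a sequence $\gamma=x_0\to\dots\to x_j$ of points of $\X$. It has $j\ge0$ \emph{legs}, and it may repeat points. For $1\le p<\infty$ its \emph{cost} is $\sum_i\|x_{i+1}-x_i\|^p$. Let $c_p(x,y)$ be the least cost of a path from $x$ to $y$, and call a path that attains it a \emph{geodesic}. The $p$-wspm is $d^{(p)}_{\X}=c_p^{1/p}$.

Sort $\X$ by $c_p(x,\cdot)$, breaking ties by index. The first $k$ points form the ordered \emph{list} $\N(x)=\N^{(p)}_k(x)$, whose first entry is $x$ itself. (If $k>n$ the list is all of $\X$.) The $k$-NN graph $G^{(p)}_k$ is the simple, unweighted graph in which two points are adjacent when either is in the list of the other. We define $g(n,k)$ as the maximum, over $D$ and $\X$, of the number of different graphs $G^{(p)}_k$ on the vertex set $\X$.

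Let $b_k(\X)$ be the least number of values that must be removed from $(1,\infty)$ so that all $n$ lists are constant on each remaining interval. Then $\X$ has at most $2b_k(\X)+2$ different graphs. Allowing $p=\infty$ would add at most one more.

\subsection{Spectral Clustering}
We use the algorithm of Ng, Jordan and Weiss \cite{NJW} with two clusters. Divide the $(u,v)$ entry of the adjacency matrix by $\sqrt{\deg u\deg v}$, and take orthonormal eigenvectors for the two largest eigenvalues as the columns of an $n\times2$ matrix. Scale its rows to unit length and split them by $2$-means. We assume that the $2$-means objective is minimized to within a fixed constant factor; all other choices may be made by any fixed rule. The \emph{accuracy} is the fraction of points classified correctly under the better of the two ways of matching the output to the true clusters. It is never less than $1/2$.

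\subsection{Prior work}
The role of $p$ for large random samples is studied in \cite{LMM,GLMM}. Chazal et al.\ \cite{Chazal} find a power above which clustering becomes feasible, and give evidence that very large powers are too noisy. We are not aware of earlier bounds on $g(n,k)$. Such questions have been studied for other tuning parameters. The Lasso path can have exponentially many pieces \cite{MY}. In graph-based semi-supervised learning, tuning a distance threshold has pseudo-dimension $\Theta(\log n)$, while for a Gaussian bandwidth it is $\Theta(n)$ \cite{BS}. Choosing the exponent in power-mean linkage clustering is NP-hard \cite{Sharma}.

The closest results concern shortest paths in $n$-vertex graphs whose edge weights are freely chosen linear functions of a parameter. There the shortest path changes $n^{O(\log n)}$ times, by a doubling argument of Gusfield \cite{Gusfield}. Carstensen \cite{Carstensen} proved a matching lower bound, which Mulmuley and Shah \cite{MS} simplified. Gajjar and Radhakrishnan \cite{GR} extended the lower bound to planar graphs and the upper bound to polynomial weights. Our Lemma \ref{lem:digits} is a closed-form version of the recursion in \cite{Carstensen,MS}, and the use of convex costs to achieve planarity comes from \cite{GR}. We prove what we need in full, because we have to read many independent bits from the shortest path. Our version has coefficients of $O(\log^2n)$ bits, in place of $O(\log^3n)$.

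The upper bound requires a different argument from Gusfield's. Squaring tables of paths while keeping only the $k$ best is a known algorithmic device; see \cite{CDKL}. The idea that a vertex should either square its neighborhood or rise one level is borrowed from the parallel connectivity algorithm of Behnezhad et al.\ \cite{BDELM}. We use it for another purpose, namely to limit the spread of each change, in the spirit of kinetic data structures \cite{BGH}.

\section{An Upper Bound on the Number of $k$-NN Graphs}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $k\ge2$ and every set $\X$ of $n$ points, $b_k(\X)\le n^{O(1)}k^{O(\log k)}$. The implied constants are absolute.
\end{theorem}

Let us first explain the difficulty. For fixed $p$, the lists can be found in about $\log k$ rounds, in each of which every point reads the current lists of its current neighbors. As $p$ varies, a change in one list is passed to all of its readers, and there may be $n$ of them. Each round could thus multiply the number of changes by $n$. We shall allow only $k^{O(1)}$ readers for each point, and show that $O(\log k)$ rounds still do almost all of the work.

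\subsection{Comparing and Pruning Paths}

\begin{lemma}\label{lem:zeros}
If two paths have fewer than $k$ legs each, the difference of their costs vanishes either for all $p$ or for at most $2k$ values of $p$.
\end{lemma}
\begin{proof}
The difference is a combination of at most $2k$ exponential functions of $p$. A nonzero combination of $j$ exponentials has fewer than $j$ real zeros: divide by one of them, differentiate, and use Rolle's theorem and induction.
\end{proof}

The next lemma is a form of the pruning principle of \cite[Lemma 5.6]{MD}.

\begin{lemma}\label{lem:subpath}
Let $y\in\N(x)$ and let $x=x_0\to\dots\to x_j=y$ be a geodesic with no leg of length zero. Then $j<k$, and $x_b\in\N(x_a)$ whenever $a\le b$.
\end{lemma}
\begin{proof}
Suppose that $w$ precedes $x_b$ in the ordering from $x_a$. Then
\[
c_p(x,w)\le c_p(x,x_a)+c_p(x_a,w)\le c_p(x,x_b)\le c_p(x,y).
\]
If equality holds throughout, then $x_b=y$ and $w$ has the smaller index. In either case $w$ precedes $y$ in the ordering from $x$, so there are fewer than $k$ such $w$. Taking $a=0$, we see that the $j+1$ distinct points $x_b$ all belong to $\N(x)$.
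\end{proof}

In the rest of this section no path has a leg of length zero. Given a set $\W$ of paths from $x$, form $\Prune(\W)$ as follows. Discard the paths with $k$ or more legs. For each endpoint keep only the cheapest path, breaking ties by a fixed ordering of all paths. Sort what remains by cost, then by the index of the endpoint, and keep the first $k$. We shall use the following property:
\begin{equation}\label{eq:prune}
\text{if $\W$ contains a geodesic to $y\in\N(x)$, then so does $\Prune(\W)$.}
\end{equation}
Indeed, such a geodesic has fewer than $k$ legs, and any endpoint ranked ahead of $y$ also precedes $y$ in the ordering from $x$.

\subsection{Doubling with Few Readers}
Set $h=\lceil\log k\rceil$ and $R=11h$, and let $\Delta=Rk^2$. \emph{Until the end of the proof of Theorem \ref{thm:upper} we assume that $n\le k^h$.} For a fixed $p$, Algorithm \ref{alg:double} gives each point $x$ a \emph{table} $\tau_t(x)$ of at most $k$ paths from $x$, and a \emph{level} $\ell_t(x)$. Every table contains the path with no legs.

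\begin{algorithm}
\caption{Doubling with few readers}\label{alg:double}
\begin{algorithmic}[1]
\State For all $x$: $\ell_0(x)\gets0$ and $\tau_0(x)\gets\Prune(\text{paths from $x$ with at most one leg})$.
\For{$t=0,\dots,R-1$}
\State Call $x$ a \emph{client} of $u$ if a path in $\tau_t(x)$ ends at $u$ and $\ell_t(x)\ge\ell_t(u)$.
\State Call $u$ \emph{busy} if it has more than $\Delta$ clients.
\State Say that $x$ \emph{reads} $u$ if $x$ is a client of $u$ and $u$ is not busy.
\ForAll{$x\in\X$}
\State $\W_t(x)\gets\tau_t(x)\cup\{\gamma\gamma':\gamma\in\tau_t(x)\text{ ends at }u,\ x\text{ reads }u,\ \gamma'\in\tau_t(u)\}$
\State $\tau_{t+1}(x)\gets\Prune(\W_t(x))$
\State $\ell_{t+1}(x)\gets\ell_t(x)+1$ if $x$ is busy, and $\ell_{t+1}(x)\gets\ell_t(x)$ otherwise.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:levels}
No level exceeds $h$.
\end{lemma}
\begin{proof}
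Let $V_i=\{x:\ell_R(x)\ge i\}$. A point that rises from level $i$ to level $i+1$ has more than $\Delta$ clients, all in $V_i$. In each round, each point is a client of at most $k$ points. Hence $|V_{i+1}|\le Rk|V_i|/\Delta=|V_i|/k$, and $|V_{h+1}|\le nk^{-h-1}<1$.
\end{proof}

\begin{lemma}\label{lem:shortcut}
If $y\in\N(x)$, then some geodesic from $x$ to $y$ is a concatenation of at most $h+1$ paths from the final tables $\tau_R$.
\end{lemma}
\begin{proof}
Assume that $y\ne x$ and fix a geodesic $x_0\to\dots\to x_j$ from $x$ to $y$. We maintain a subsequence of $x_0,\dots,x_{j-1}$, containing $x_0$, whose members we call \emph{waypoints}. The successor of the last waypoint is $y$. The invariant is that at time $t$, for each waypoint $u$, the table $\tau_t(u)$ contains a geodesic to the successor of $u$. Initially all $j$ points are waypoints. By Lemma \ref{lem:subpath} and \eqref{eq:prune}, the invariant holds at time $0$, and it persists at any waypoint whose successor does not change.

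One waypoint, initially $x_0$, is the \emph{pivot}. The waypoints after it form the \emph{tail}. Give a tail waypoint $v$ the weight $2^{-\ell_t(v)}$, and let $\Psi$ be the total weight of the tail. Initially $\Psi<k$.

In round $t$, first advance the pivot for as long as the next waypoint has a strictly higher level. This does not increase $\Psi$. Now call a tail waypoint \emph{low} if its level is at most that of its predecessor. The tail splits into runs, each of which starts at a low waypoint and has strictly increasing levels. The low waypoints therefore carry at least half of $\Psi$. Choose those in even positions or those in odd positions, so that the chosen waypoints carry at least $\Psi/4$ and no two are consecutive.

Let $v$ be chosen, with predecessor $u$ and successor $w$. Then $u$ is a client of $v$. If $v$ is busy, its weight is halved in this round. If not, $u$ reads $v$, so $\W_t(u)$ contains a geodesic from $u$ to $w$. By Lemma \ref{lem:subpath} and \eqref{eq:prune} so does $\tau_{t+1}(u)$, and we delete $v$ from the waypoints. No weight ever increases, so each round multiplies $\Psi$ by at most $7/8$.

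Since $(7/8)^{11}<1/4$, at the end we have $\Psi<k4^{-h}\le2^{-h}$. By Lemma \ref{lem:levels} the tail is empty. The level of the pivot never falls, and it rises whenever the pivot advances. Hence the pivot has advanced at most $h$ times, and at most $h+1$ waypoints remain.
\end{proof}

\subsection{Counting the Changes}
We now regard the \emph{state} $(\tau_t(x),\ell_t(x))$ as a function of $p$.

\begin{lemma}\label{lem:events}
All the final tables are constant on each interval of the complement of a set of $nk^{O(h)}$ values of $p$.
\end{lemma}
\begin{proof}
We construct finite sets $J_t(x)$ such that the state of $x$ at time $t$ is locally constant outside $J_t(x)$. Let $j_t=\sum_x|J_t(x)|$. The initial states do not depend on $p$, so we may take $j_0=0$.

Suppose that the sets $J_t(x)$ are given. Near any $p$, round $t$ has at most three \emph{versions}: just before $p$, at $p$, and just after $p$. Call $u$ \emph{touched} at $p$ if, for some $x$ with $p\in J_t(x)$, a path in some version of $\tau_t(x)$ ends at $u$. There are at most $3kj_t$ such pairs $(u,p)$. If $p\in J_t(u)$ then $u$ is touched, because of the path with no legs. Consequently an untouched point has the same state and the same clients in all three versions.

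Call $x$ \emph{affected} at $p$ if it is touched, or if it reads a touched point in some version. In each version a point has at most $\Delta$ readers, so there are at most $(3\Delta+1)3kj_t\le12k\Delta j_t$ affected pairs $(x,p)$. If $x$ is not affected at $p$, then $\W_t(x)$ and $\ell_{t+1}(x)$ are constant near $p$.

On an interval where $x$ is never affected, $\W_t(x)$ is thus a fixed set of at most $2k^2$ paths. The output of $\Prune$ depends only on the signs of the differences between the costs of those with fewer than $k$ legs. By Lemma \ref{lem:zeros}, the differences that do not vanish identically have at most $4k^5$ zeros in total. Let $J_{t+1}(x)$ consist of these zeros, over all such intervals, and of the values at which $x$ is affected. Then
\[
j_{t+1}\le(n+12k\Delta j_t)(4k^5+1).
\]
As $\Delta\le11k^3$, we get $n+j_{t+1}\le k^{O(1)}(n+j_t)$. Hence $j_R\le nk^{O(h)}$.
\end{proof}

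\begin{proof}[Proof of Theorem \ref{thm:upper}]
Suppose first that $n\le k^h$, and consider one of the intervals in Lemma \ref{lem:events}. For each $x$, the concatenations of $h+1$ table paths starting from $x$ form a fixed set $\W(x)$ of size at most $k^{h+1}$. By Lemma \ref{lem:shortcut} and \eqref{eq:prune}, the endpoints of $\Prune(\W(x))$ are, in order, the list $\N(x)$. By Lemma \ref{lem:zeros}, removing $n\cdot k^{2h+2}\cdot2k$ more values from the interval makes all lists locally constant. Therefore $b_k(\X)\le n^2k^{O(h)}=2^{O(\log^2k)}$.

For general $n$, let $k'=\max\{k,2^{\lceil\sqrt{\log n}\rceil}\}$. The case just proved applies to $k'$, and the lists for $k$ are initial segments of those for $k'$. So $b_k(\X)\le2^{O(\log^2k')}=2^{O(\log n+\log^2k)}$.
\end{proof}

\begin{remark}\label{rem:alg}
The proof does not use Euclidean geometry, and holds in any metric space. It is also constructive. With exact real arithmetic, including powers, and a subroutine for the zeros in Lemma \ref{lem:zeros}, it lists all the graphs $G^{(p)}_k$ in $n^{O(1)}k^{O(\log k)}$ operations.
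\end{remark}

\section{Planar Data Sets with Many $k$-NN Graphs}\label{sec:lower}
From now on fix an interval $I=[p_-,p_+]$ with $1<p_-<p_+<\infty$. Constants may depend on $I$. We first build shortest path problems on a grid that evaluate a Boolean formula on the digits of a parameter. We then realize them by slightly moving the points of a lattice.

\subsection{Reading Digits on a Grid}
Let $m\ge2$, and put $B=2^m$, $\beta=4B$ and $K=160B^5$. We identify $a\in\{0,\dots,B-1\}^m$, through its binary digits, with an assignment of $m^2$ Boolean variables. Set
\[
\lambda_a=\sum_{j=1}^m a_j\beta^{-j}\in[0,1/4).
\]
For $1\le t<B$, let the \emph{rank} $s(t)\in\{1,\dots,m\}$ be the largest $s$ such that $2^{s-1}$ divides $t$. For a vector $r\in\{0,\dots,B-1\}^{B-1}$ write $H_t=r_1+\dots+r_t$, with $H_0=0$, and $q_t=H_t^2-H_{t-1}^2$. With $s=s(t)$, define
\begin{align*}
e_t(r;\lambda)&=r_t^2-2\beta^s\lambda r_t+\sum_{j=1}^{s-1}\beta^{s-j}\big(q_{t+2^{j-1}}-q_{t-2^{j-1}}\big),\\
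E(r;\lambda)&=\sum_{t=1}^{B-1}K^{m+1-s(t)}e_t(r;\lambda).
\end{align*}
Note that the indices $t\pm2^{j-1}$ lie between $1$ and $B-1$ and have rank $j$.

\begin{lemma}\label{lem:digits}
Define $r^a$ by $r^a_t=a_{s(t)}$. Then $E(r;\lambda_a)\ge E(r^a;\lambda_a)+1$ for every $r\ne r^a$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the least rank of an index at which $r$ and $r^a$ differ. Fix $t$, with rank $s$, and write $d=r_t-a_s$ and $\delta_t=e_t(r;\lambda_a)-e_t(r^a;\lambda_a)$. If $j<\min\{s,\sigma\}$, then $r_{t\pm2^{j-1}}=a_j$, and so
\[
q_{t+2^{j-1}}-q_{t-2^{j-1}}=2a_j\sum_{t-2^{j-1}<u\le t+2^{j-1}}r_u.
\]
Every index $u\ne t$ in this sum has rank at most $j$. The expression therefore exceeds its value at $r^a$ by exactly $2a_jd$. In particular $\delta_t=0$ if $s<\sigma$.

Now let $s\ge\sigma$, and put $\rho=\sum_{j>\sigma}a_j\beta^{\sigma-j}\in[0,1/4)$. The terms just computed cancel the first $\sigma-1$ digits of $\lambda_a$, which leaves
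\[
\delta_t=r_t^2-a_s^2-2d\beta^{s-\sigma}(a_\sigma+\rho)+\sum_{\sigma\le j<s}\beta^{s-j}\eta_j .
\]
Here $|\eta_j|\le4B^3$, because $0\le q_u\le2B^3$ for all $u$. If $s=\sigma$ then $\delta_t=d^2-2\rho d$, which is zero for $d=0$ and at least $1/2$ otherwise. If $s>\sigma$ then $|\delta_t|\le10B^3\beta^{s-\sigma}$. There are fewer than $B$ indices, so
\[
E(r;\lambda_a)-E(r^a;\lambda_a)\ge K^{m+1-\sigma}\Big(\frac12-\frac{10B^4\beta}{K}\Big)=\frac{K^{m+1-\sigma}}4\ge1.\qedhere
\]
\end{proof}

For each $\lambda\in\R$ fix a minimizer $r$ of $E(\cdot;\lambda)$, and let $\mathbf a(\lambda)$ be the assignment $(r_1,r_2,r_4,\dots,r_{B/2})$. By the lemma, $\mathbf a(\lambda_a)=a$.

\begin{definition}
Consider the directed grid on $\{0,\dots,T\}^2$, with edges $(i,j)\to(i+1,j)$ of \emph{type} $0$ and edges $(i,j)\to(i,j+1)$ of \emph{type} $1$. A \emph{staircase} is a directed path from $(0,0)$ to $(T,T)$. Delete some edges, and give the others weights that are affine in $\lambda$, with integer coefficients of absolute value at most $W$. The least weight of a surviving staircase, as a function of $\lambda$, is called a $(T,W)$-\emph{grid function}.
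\end{definition}

We can enlarge $T$ by appending a route of weight zero, and we can add an integer constant on the edges leaving $(0,0)$. Placing grids corner to corner adds their functions. To take the minimum of $M$ functions, place the $i$-th grid, for $0\le i<M$, with its source at $(i(T+1),(M-i)(T+1))$ in a grid of side $(M+1)(T+1)$. Reach each source by going along the bottom row and then straight up. Leave each sink by going straight right and then up the last column. Give these routes weight zero and delete all other edges outside the $M$ grids. No incoming route meets an outgoing one, so every staircase crosses exactly one of the $M$ grids.

\begin{lemma}\label{lem:grid}
For any index $t_0$ and any $\chi:\{0,\dots,B-1\}\to\{0,1\}$, the function $\min_r[E(r;\lambda)-\chi(r_{t_0})]$ is a $(B^2,2^{O(m^2)})$-grid function.
\end{lemma}
\begin{proof}
The expression to be minimized has the form $\sum_t[\phi_t(r_t)+\lambda b_tr_t+b'_tH_t^2]$, with integer coefficients of size $2^{O(m^2)}$. Here $\phi_t(l)=K^{m+1-s(t)}l^2$, less $\chi(l)$ if $t=t_0$. Each $\phi_t$ is convex.

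Divide the first $(B-1)^2$ edges of a staircase into $B-1$ blocks of $B-1$ edges. The block of an edge leaving $(i,j)$, and its position in the block, depend only on $i+j$. Let $r_t$ count the edges of type $1$ in block $t$, so that the block ends at height $j=H_t$. Every vector $r$ arises in this way.

Give an edge of type $1$ in position $l$ of block $t$ the weight $\phi_t(l)-\phi_t(l-1)+\lambda b_t$, and give all other edges weight zero. Then add $b'_tj^2$ to each edge that ends block $t$ at height $j$. By convexity, the lightest staircase with a given $r$ takes the edges of type $1$ first in each block. Its weight is the required expression, up to the constant $\sum_t\phi_t(0)$.
\end{proof}

By a \emph{formula} we mean a conjunction of $M\ge1$ clauses in our $m^2$ variables, each a disjunction of three literals that need not be distinct. Removing repeated clauses, we may assume that $M\le8m^6$.

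\begin{lemma}\label{lem:formula}
For every formula $\Phi$ there are $(T,W)$-grid functions $F^+$ and $F^-$, with $T=O(m^64^m)$ and $W=2^{O(m^2)}$, such that:
\begin{enumerate}
\item if $a$ satisfies $\Phi$, then $F^+(\lambda_a)\le F^-(\lambda_a)-1$;
\item for any $\lambda$, if $\mathbf a(\lambda)$ does not satisfy $\Phi$, then $F^-(\lambda)\le F^+(\lambda)-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F(\lambda)=\min_rE(r;\lambda)$. For a literal $z$ define $F_z$ in the same way, after subtracting $1$ from $E(r;\lambda)$ whenever $z$ is false under $(r_1,r_2,r_4,\dots,r_{B/2})$. Lemma \ref{lem:grid} applies to all these functions. Put
\[
F^+=6F-5,\qquad F^-=2\min_{\text{clauses }C}\ \sum_{z\in C}F_z ,
\]
where each sum has three terms. We always have $F_z\ge F-1$, with equality if $z$ is false under $\mathbf a(\lambda)$. A violated clause thus gives $F^-=6F-6$. If $z$ is true under $a$, then $F_z(\lambda_a)=F(\lambda_a)$ by Lemma \ref{lem:digits}. So if $a$ satisfies every clause, then $F^-(\lambda_a)\ge6F(\lambda_a)-4$.
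\end{proof}

\subsection{From Grids to Data Sets}
In a $p$-wspm any two points may be joined by a leg. We therefore need a lattice in which staircases are cheaper than all other paths, even when $p$ is close to $1$.

\begin{lemma}\label{lem:lattice}
There are $\kappa\in(0,1]$ and rational vectors $v_0,v_1\in\{1\}\times[-\frac12,\frac12]$, with $\|v_0\|<\|v_1\|$, that have the following property. For $p\in I$, let $\varphi_p$ be the linear functional with $\varphi_p(v_i)=\|v_i\|^p$. Then
\[
\|v\|^p\ge\varphi_p(v)+\kappa\qquad\text{for all }v\in(\mathbb Zv_0+\mathbb Zv_1)\setminus\{0,v_0,v_1\}.
\]
\end{lemma}
\begin{proof}
Choose a rational $\theta\in(0,\frac14]$ with $1+\theta^2<4^{1-1/p_-}$. Then $S:=(1+\theta^2)^{p/2}<2^{p-1}$ for $p\in I$. Let $v_0=(1,\omega-\theta)$ and $v_1=(1,\omega+\theta)$, where $0\le\omega\le\frac14$, and let $v=iv_0+jv_1\notin\{0,v_0,v_1\}$.

If $\omega=0$, then $\varphi_p(v)=(i+j)S$, and this is strictly less than $\|v\|^p$. That is clear for $i+j\le0$. For $i+j=1$ it holds because the second coordinate of $v$ has absolute value at least $3\theta$. For $i+j\ge2$ we have $\|v\|^p\ge(i+j)2^{p-1}$.

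Uniformly in $p$ and $\omega$, the quantity $\|v\|^p$ grows faster than linearly in $|i|+|j|$, while $\varphi_p(v)$ grows at most linearly. So $\kappa=1$ works outside a fixed finite set of pairs $(i,j)$. For these pairs, continuity and the compactness of $I$ provide a rational $\omega>0$ and a $\kappa>0$.
\end{proof}

Take $T$ from Lemma \ref{lem:formula}. Choose an integer $L=O(T)$ such that $L\ge100T$ and $L^{p-1}\ge\|v_1\|^p+1$ for $p\in I$. The \emph{skeleton} consists of the two lattice patches
\[
P^\pm=\pm\{(L,0)+iv_0+jv_1:0\le i,j\le T\}
\]
and the four points $z_1=(0,0)$, $z_2=(0,2L)$, $z_3=(0,5L)$, $z_4=(0,9L)$. Let $y^\pm$ be the corner of $P^\pm$ with $i=j=T$, and put $\Lambda_p=L^p+T\|v_0\|^p+T\|v_1\|^p$.

\begin{lemma}\label{lem:skeleton}
For $p\in I$, the costs in the skeleton satisfy the following.
\begin{enumerate}
\item The leg from $z_1$ to $\pm(L,0)$, followed by a staircase in $P^\pm$, costs $\Lambda_p$. Any other path from $z_1$ to $y^\pm$ without repeated points costs at least $\Lambda_p+\kappa$.
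\item $c_p(z_1,x)\le\Lambda_p-1$ for $x\in P^\pm\setminus\{y^\pm\}$, and $c_p(z_1,z_i)\ge\Lambda_p+1$ for $i\ge2$.
\item $c_p(z_i,x)\ge c_p(z_i,z_{i-1})+1$ for $i\ge2$ and $x\notin\{z_i,z_{i-1}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1 consider $y^+$; the other sign is the same. The last leg that enters $P^+$ starts at a point with nonpositive first coordinate. If it ends at $(L,0)+w$, where $w=iv_0+jv_1$, then it costs at least
\[
(L+i+j)^p\ge L^p+(i+j)L^{p-1}\ge L^p+\varphi_p(w)+(i+j).
\]
Each later leg is a lattice vector $v$ and costs at least $\varphi_p(v)$. By linearity the total is at least $\Lambda_p$. The excess is at least $1$ if $w\ne0$, and at least $\kappa$ if some later leg is neither $v_0$ nor $v_1$. It is at least $L^p$ if the entering leg is not the first leg, because every leg from $z_1$ has length at least $L$.

For part 2, each other point of $P^\pm$ lies on a staircase, whose legs cost at least $1$. Also $\Lambda_p\le\|y^+\|^p\le(1.03L)^p$, while any leg entering $\{z_2,z_3,z_4\}$ has length at least $2L$.

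For part 3, $z_{i-1}$ is at distance $iL$ from $z_i$, and every other point is at distance at least $(i+0.2)L$. A path from $z_i$ to $x$ either begins with one of these longer legs, or goes to $z_{i-1}$ and then takes a leg of length at least $L$.
\end{proof}

All staircases now have the same cost. We break this tie according to $F^\pm$. The function $\mu(p)=(\|v_1\|/\|v_0\|)^{p-2}$ is continuous and strictly increasing. Fix an increasing affine function $\lambda(p)$ of $\mu(p)$, with rational coefficients, whose range on $I$ contains $[0,1]$. Define $p_a\in I$ by $\lambda(p_a)=\lambda_a$.

In the grid for $F^\pm$, restore each deleted edge with a constant weight of size $O(TW)$, so large that $F^\pm$ is unchanged on the bounded set $\lambda(I)$. The weight of every edge $e$ can now be written as $\alpha_{0,e}+\mu(p)\alpha_{1,e}$, with rational coefficients. For a function $f$ on the vertices of the grid, let $\nabla_ef$ be its increment along $e$.

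\begin{lemma}\label{lem:gauge}
For each sign there is $\xi^\pm:\{0,\dots,T\}^2\to\mathbb Q^2$, with $\xi^\pm(0,0)=0$ and $\|\xi^\pm\|=O(T^3W)$, such that for every staircase $\gamma$ and for $l=0,1$,
\[
\sum_{e\in\gamma\text{ of type }l}\langle v_l,\nabla_e\xi^\pm\rangle=\sum_{e\in\gamma}\alpha_{l,e}.
\]
\end{lemma}
\begin{proof}
Since $v_0,v_1$ is a basis, we may prescribe the functions $f_l=\langle v_l,\xi^\pm\rangle$ separately. Let $\psi(i,j)$ be the sum of $\alpha_{0,e}$ along the column from $(i,0)$ to $(i,j)$. Then $\alpha_{0,e}-\nabla_e\psi$ vanishes on edges of type $1$. Define $f_0$ along each row by $f_0(0,j)=0$ and
\[
\nabla_ef_0=\alpha_{0,e}-\nabla_e\psi+\psi(T,T)/T\qquad(e\text{ of type }0).
\]
A staircase has $T$ edges of type $0$, and the increments of $\psi$ along it add up to $\psi(T,T)$. This gives the identity for $l=0$. For $l=1$, exchange rows and columns. The size bound follows from $|\alpha_{l,e}|=O(TW)$.
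\end{proof}

Let $\nu=(T+1)^2-1$ and suppose that $k\ge8\nu$. Choose an integer $Q=2^{O(m^2)}k^{O(1)}$ that exceeds $\|\xi^\pm\|$ and a sufficiently large constant multiple of $kL^{p_+}/\kappa$. Put $\epsilon=Q^{-4}$. The data set $\X_\Phi$ is obtained from the skeleton in two steps.
\begin{enumerate}
\item Move the point of $P^\pm$ with indices $(i,j)$ by $\pm\epsilon\xi^\pm(i,j)$.
\item Replace the moved corner $y^\pm$ by a set $Y^\pm$ of $k-\nu$ points. Replace $z_i$ by a set $Z_i$ of $\lfloor k/2\rfloor$ points if $i$ is odd, and of $\lceil k/2\rceil$ points if $i$ is even. The new points are distinct and lie within $Q^{-6}$ of the point they replace.
\end{enumerate}
Let $A^\pm$ consist of $Y^\pm$ and the other $\nu$ points of the moved patch, and let $Z=\bigcup_iZ_i$. Then $|A^\pm|=k$ and $|Z|=2k$, so $|\X_\Phi|=4k$. The coordinates can be taken rational with $O(\log^2k)$ bits, and $\X_\Phi$ can be computed from $\Phi$ in time polynomial in $k$.

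\begin{theorem}\label{thm:realize}
For every $p\in I$, the lists in $\X_\Phi$ are as follows, up to order. A point of $A^\pm$ has list $A^\pm$. A point of $Z_i$, for $i\ge2$, has list $Z_i\cup Z_{i-1}$. The list of a point of $Z_1$ consists of $Z_1$, the $2\nu$ points of $A^+\setminus Y^+$ and $A^-\setminus Y^-$, and $\lceil k/2\rceil-2\nu\ge k/4$ points of $Y^+\cup Y^-$.

Say that the graph \emph{leans to} $A^\pm$ if these last points all lie in $Y^\pm$, for every point of $Z_1$. Then:
\begin{enumerate}
\item if $a$ satisfies $\Phi$, the graph $G^{(p_a)}_k$ leans to $A^+$;
\item if $p\in I$ and $\mathbf a(\lambda(p))$ does not satisfy $\Phi$, the graph $G^{(p)}_k$ leans to $A^-$.
\end{enumerate}
\end{theorem}
\begin{proof}
All distances are $O(L)$. By the choice of $Q$, moving each point by at most $\rho\le1$ changes the cost of a path with at most $4k$ legs by at most $Q\rho$. The first step therefore changes such costs by at most $Q^{-2}$. The second step changes $c_p$ by at most $Q^{-5}$, if each new point is compared with the point it replaces. Indeed, a geodesic in $\X_\Phi$ projects to a path in the moved skeleton, and a geodesic in the moved skeleton lifts to a path in $\X_\Phi$.

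These errors are less than $\kappa/10$, so parts 2 and 3 of Lemma \ref{lem:skeleton} give the lists of the points of $Z$. The set $A^\pm$ has $k$ points, has diameter at most $4T$, and is at distance at least $L-1$ from all other points. This gives the remaining lists.

By part 1 of Lemma \ref{lem:skeleton}, a geodesic from $z_1$ to $y^\pm$ in the moved skeleton still consists of the leg to $\pm(L,0)$ and a staircase. The first leg has not moved. An edge $e$ of type $l$ now costs
\[
\|v_l+\epsilon\nabla_e\xi^\pm\|^p=\|v_l\|^p+\epsilon p\|v_l\|^{p-2}\langle v_l,\nabla_e\xi^\pm\rangle+O(\epsilon^2Q^2).
\]
Over the $2T$ edges of a staircase, the error terms add up to at most $\epsilon^2Q^3=\epsilon/Q$. Apply Lemma \ref{lem:gauge}, minimize over staircases, and add the error $Q^{-5}=\epsilon/Q$ of the second step. For all $z\in Z_1$ and $y\in Y^\pm$ we obtain
\[
\Big|c_p(z,y)-\Lambda_p-\epsilon p\|v_0\|^{p-2}F^\pm(\lambda(p))\Big|\le2\epsilon/Q.
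\]
Now $p\|v_0\|^{p-2}\ge1/2>4/Q$. So if $F^+(\lambda(p))$ and $F^-(\lambda(p))$ differ by at least $1$, then from each $z\in Z_1$ the whole of the set $Y^\pm$ with the smaller value is nearer than the whole of the other. Lemma \ref{lem:formula} completes the proof.
\end{proof}

Since $\nu=O(m^{12}16^m)$, we can make $\nu/k$ smaller than any fixed constant, for all formulas at once, while taking
\begin{equation}\label{eq:m}
m=\big(\tfrac14-o(1)\big)\log k.
\end{equation}

\subsection{The Number of Graphs}

\begin{theorem}\label{thm:main}
For $k\ge3$ and $n\ge k\log^2k$, we have $\log g(n,k)=\Theta(\log n+\log^2k)$. The lower bound holds for planar data sets, with $p$ restricted to $I$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{thm:upper}. For the lower bound we use two constructions. In each, several pieces with at least $k$ points are placed so far apart that their lists do not interact. Any unused points are placed further away still.

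First let $k$ be large and take $m$ as in \eqref{eq:m}, with $m\le\frac12\log k$. For each of the $m^2$ variables, use the piece $\X_\Phi$ in which $\Phi$ is that variable alone. This takes $4km^2\le n$ points. By Theorem \ref{thm:realize}, the graph at $p=p_a$ determines every bit of $a$. Hence
\begin{equation}\label{eq:first}
\log g(n,k)\ge m^2=\big(\tfrac1{16}-o(1)\big)\log^2k.
\end{equation}

Next, for $q$ in the interior of $I$, consider the following piece on a line. It consists of the points $0$ and $-2$, a group of $k$ points near $-3$, and a group $U$ of $k$ points near $(2^q+1)^{1/q}$. The list of $0$ consists of $0$, $-2$ and $k-2\ge1$ further points. As the groups shrink, their $p$-wspm distances from $0$ tend to $(2^p+1)^{1/p}$ and $(2^q+1)^{1/q}$, and the former is strictly decreasing in $p$. The lists of the points of $U$ stay in $U$. So on any given finite set of powers $p\ne q$, and for small enough groups, $0$ has a neighbor in $U$ exactly when $p<q$. Pieces with distinct values of $q$ give
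\begin{equation}\label{eq:second}
g(n,k)\ge1+\lfloor n/(2k+2)\rfloor\ge2.
\end{equation}

By \eqref{eq:first} for large $k$, and \eqref{eq:second} for bounded $k$, we have $\log^2k=O(\log g(n,k))$. By \eqref{eq:second} we also have $\log n\le\log g(n,k)+\log(2k+2)$. The theorem follows.
\end{proof}

\section{Choosing the Power Weighting}\label{sec:choose}
Declare the true clusters of $\X_\Phi$ to be $A^+\cup Z$ and $A^-$.

\subsection{Accuracy of Spectral Clustering}

\begin{lemma}\label{lem:spectral}
Suppose that $\nu/k$ is smaller than a suitable constant. Then spectral clustering has accuracy at least $0.99$ when the graph leans to $A^+$, and at most $0.51$ when it leans to $A^-$.
\end{lemma}
\begin{proof}
Let the graph lean to $A\in\{A^+,A^-\}$, and let $A'$ be the other of these sets. The partition $\{A\cup Z,A'\}$ has accuracy $1$ if $A=A^+$ and accuracy $1/2$ if $A=A^-$. It suffices to show that the output differs from it on $O(\nu)$ points.

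By Theorem \ref{thm:realize} the graph is connected, its degrees lie between $k-1$ and $4k$, and at most $k\nu$ edges leave $A'$. Take means and variances with weights proportional to the degrees. Up to the signs of the coordinates, the normalized row of a point $u$ is $(1,f_u)/\sqrt{1+f_u^2}$, where $f$ minimizes
\[
\mathcal E(f)=\sum_{\text{edges }uv}(f_u-f_v)^2
\]
among functions of mean $0$ and variance $1$. Testing with a function that is constant on $A'$ and on its complement gives $\mathcal E(f)=O(k\nu)$.

Each of the six sets $A',A,Z_1,\dots,Z_4$ is a clique with between $k/3$ and $k$ points. If $C$ is one of them and $\bar f_C$ is the unweighted average of $f$ over $C$, then
\[
\sum_{u\in C}(f_u-\bar f_C)^2\le\mathcal E(f)/|C|=O(\nu).
\]
Consecutive sets $C,C'$ in the sequence $A,Z_1,\dots,Z_4$ are joined by at least $k^2/12$ edges $uv$. Summing
\[
(\bar f_C-\bar f_{C'})^2\le3(\bar f_C-f_u)^2+3(f_u-f_v)^2+3(f_v-\bar f_{C'})^2
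\]
over these edges gives $(\bar f_C-\bar f_{C'})^2=O(\nu/k)$. Let $\tilde f$ equal $\bar f_A$ on $A\cup Z$ and $\bar f_{A'}$ on $A'$. We have shown that $\sum_u(f_u-\tilde f_u)^2=O(\nu)$.

For small $\nu/k$, it follows that $\tilde f$ has variance at least $1/2$ and second moment at most $2$. Its two values are therefore bounded and differ by at least $1$. The map $t\mapsto(1,t)/\sqrt{1+t^2}$ is injective and $1$-Lipschitz, so it sends them to two \emph{ideal locations} whose distance $\rho$ is bounded below by a positive constant. Using these locations as centers gives a $2$-means objective of $O(\nu)$, and hence the computed solution also has objective $O(\nu)$.

Consequently all but $O(\nu)$ rows are within $\rho/5$ both of their ideal location and of their computed center. Such rows occur on both sides of the partition $\{A\cup Z,A'\}$, and two of them on different sides cannot share a center. There are only two centers, so the output agrees with the partition on all such rows.
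\end{proof}

From now on we take $\nu/k$ small enough for this lemma to apply.

\begin{theorem}\label{thm:oscillate}
For all large $k$ there are a planar data set of $4k$ points with two clusters, and an increasing sequence of $k^{(1/16-o(1))\log k}$ powers in $I$, along which the accuracy of spectral clustering is alternately at most $0.51$ and at least $0.99$.
\end{theorem}
\begin{proof}
The $2^{m^2}$ powers $p_a$ increase with the lexicographic order of $a$, and the last bit of $a_m$ alternates along this order. Let $\Phi$ be this bit, and apply Theorem \ref{thm:realize}, Lemma \ref{lem:spectral} and \eqref{eq:m}.
\end{proof}

\subsection{Time and Sample Complexity}
The Exponential Time Hypothesis (ETH) \cite{IP} asserts that, for some $c>0$, satisfiability of 3-CNF formulas in $N$ variables cannot be decided in time $O(2^{cN})$.

\begin{corollary}\label{cor:eth}
Assume ETH. Suppose that we are given $k$, and $n$ points in the plane with rational coordinates of $O(\log^2n)$ bits, together with their two true clusters. No algorithm running in time $n^{O(1)}k^{o(\log k)}$ distinguishes between the following cases:
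\begin{enumerate}
\item spectral clustering has accuracy at least $0.99$ for some $p\in I$;
\item spectral clustering has accuracy at most $0.51$ for every $p\in I$.
\end{enumerate}
\end{corollary}
\begin{proof}
Given a formula $\Phi$ in $N\ge4$ variables, take $m=\lceil\sqrt N\rceil$ and build $\X_\Phi$ with $k=2^{O(\sqrt N)}$. By Theorem \ref{thm:realize} and Lemma \ref{lem:spectral}, the first case holds if $\Phi$ is satisfiable and the second holds if it is not. The algorithm would thus decide satisfiability in time $2^{o(N)}$.
\end{proof}

One may instead try to learn $p$ from labeled data sets drawn from some distribution, as in \cite{GuptaR,BS}. A \emph{score} is any function, with values in $[0,1]$, of a labeled data set and its $k$-NN graph. Its \emph{pseudo-dimension} is the largest $s$ for which there are $s$ labeled data sets and $s$ thresholds such that, as $p$ varies, the scores exceed their thresholds in all $2^s$ patterns. It is the standard measure of the number of examples needed to learn a parameter \cite{GuptaR}.

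\begin{corollary}\label{cor:learn}
On data sets of at most $n$ points, every score has pseudo-dimension $O(\log n+\log^2k)$. On planar data sets of $4k$ points, the accuracy of spectral clustering has pseudo-dimension $\Theta(\log^2k)$ for large $k$. Moreover, any method that chooses $p\in I$ from independent examples needs $\Omega(\log^2k)$ of them to guarantee an expected accuracy of $0.76$, even if some $p$ always achieves $0.99$.
\end{corollary}
\begin{proof}
Let $b$ be the bound in Theorem \ref{thm:upper}. Any $s$ data sets produce at most $2sb+2$ vectors of scores, and $2^s\le2sb+2$ implies $s=O(\log b)$. Conversely, the $m^2$ data sets $\X_\Phi$ in which $\Phi$ is a single variable realize all patterns at the threshold $3/4$.

For the last statement, choose $a$ uniformly at random. Draw examples uniformly from the $m^2$ data sets $\X_\Phi$ in which $\Phi$ is a single literal that is true under $a$. The power $p_a$ has accuracy at least $0.99$ on all of them. Suppose that $p$ is chosen from at most $m^2/100$ examples. Given these examples, the literal of each unseen variable is false under $\mathbf a(\lambda(p))$ with probability $1/2$. The expected accuracy is therefore at most $0.01+0.99\cdot(1+0.51)/2<0.76$, and the same bound holds for some fixed $a$.
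\end{proof}

\subsection{Discussion}
The running time excluded by Corollary \ref{cor:eth} matches that of Remark \ref{rem:alg} up to the constant in the exponent, although the latter counts exact real operations and not bit operations.

Our lower bounds are worst-case statements about the unweighted $k$-NN graph. They do not cover the locally scaled weights that are also used in \cite{MD}. The examples depend on near-ties, and by \eqref{eq:interp} any such example must. Indeed, \eqref{eq:interp} shows that the logarithm of the ratio of two distances is $(\log n)$-Lipschitz in $1/p$, so the ratio can pass between $2^{-\eta}$ and $2^{\eta}$ at most $(\log n)/(2\eta)$ times.

\section{Conclusions and Future Directions}
We have shown that $n$ points can have $2^{\Theta(\log n+\log^2k)}$ different $k$-NN graphs as the power weighting varies, and no more. For the values $k=O(\log n)$ suggested in \cite{MD}, and up to $k=2^{O(\sqrt{\log n})}$, an exhaustive search over $p$ meets only polynomially many graphs. Beyond this range no algorithm can list them in polynomial time, even in the plane. We have not determined the constants in the exponent. It would also be interesting to find the expected number of graphs for a random sample from a union of manifolds, and to know whether a small amount of noise always makes it polynomial.

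\end{document}
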